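# Optimal residual rates for a second order difference inclusion of accretive type in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the residuals of a second order difference inclusion of accretive type can decay. Consider the homogeneous inclusion with unit coefficients in any real Banach space of dimension at least two, with modulus of convexity $\delta$. We show that the worst $n$-th residual over all m-accretive operators with a zero, relative to the initial distance from the zero set, is $\delta^{-1}(1/n)/n$ up to absolute constants. The lower bound is realized by Lipschitz operators. The result extends to regular variable coefficients, for which it gives a necessary and sufficient condition for all residuals to tend to zero in $L^p$, $1<p<\infty$. We also find the best constants over all Banach spaces for unit coefficients. For convex minimization in Hilbert spaces of dimension at least two, we find the exact worst-case orders of the values and the residuals, assuming only the divergence of two series formed from the coefficients.

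*Keywords:* Second order difference inclusion; m-accretive operator; Modulus of convexity; Optimal rate; Lower bound

## 1. Introduction

Let $A$ be an m-accretive operator in a real Banach space $X$, and let $c_i,\theta_i>0$. We consider the problem

$$
\begin{cases}
u_{i+1}-(1+\theta_i)u_i+\theta_i u_{i-1}\in c_iAu_i+f_i, & i\ge1,\\
u_0\ \text{given},\quad \sup_{i\ge0}\|u_i\|<\infty .
\end{cases}\tag{1.1}
$$

It is a discrete relative of the evolution equation $u''\in Au$ on the half-line, studied by Barbu [1], Brézis [4], and Poffald and Reich [17]. The *residuals* of a solution are the vectors

$$
v_i=c_i^{-1}\big(u_{i+1}-(1+\theta_i)u_i+\theta_iu_{i-1}-f_i\big)\in Au_i .
$$

Morosanu [14] proved weak convergence to a zero of $A$ in Hilbert spaces for $\theta_i\equiv1$ and $f_i\equiv0$; see [8,12] for later results in that setting. Poffald and Reich [17,18] treated spaces with a strongly monotone duality mapping. Existence theorems in more general spaces are given in [11,19].

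Djafari Rouhani, Jamshidnezhad and Saeidi [7] replaced strong monotonicity of the duality mapping by uniform convexity. Their weak convergence theorems [7, Theorems 3.4 and 3.10] rest on showing that $v_n\to0$. This is done without a rate, using uniform convexity and a positive lower bound for $c_n$ or for $c_n/(\theta_1\cdots\theta_n)$. They ask whether such lower bounds can be weakened, and they also give rates for the values of a convex function along a solution. More recently, Kohlenbach and Saeidi [13] obtained quantitative results for the difference inclusion by proof mining and studied variants of Pazy's convergence condition. Pischke [16] gave rates under that condition in continuous time. We know of no earlier lower estimates for the residuals that reflect the geometry of the space.

Here we determine how much the convexity of the norm and the size of $c_n$ contribute to the decay of $v_n$. Suppose that $\theta_i=c_i=1$ and $f_i=0$. Let $R_n(X)$ be the supremum of $\|v_n\|/\operatorname{dist}(u_0,A^{-1}0)$ over all m-accretive operators with a zero and all nonconstant solutions. A special case of our main result, Theorem 4.4, is that

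$$
R_n(X)\asymp \frac1n\,\delta^{-1}\Big(\frac1n\Big)\qquad\text{whenever }\dim X\ge2, \tag{1.2}
$$

with absolute constants. Thus the inclusion recovers the modulus of convexity of each individual space. The assumption of uniform convexity in [7] is equivalent to $R_n(X)=o(1/n)$, and the assumption on the duality mapping in [17] is equivalent to $R_n(X)=O(n^{-3/2})$.

In $L^p$, $1<p<\infty$, the rate is $n^{-1-1/q}$ with $q=\max\{2,p\}$. For $\theta_n=1$, $f_n=0$ and $c_n=n^{-\alpha}$ with $\alpha<2$, all residuals in $L^p$ tend to zero if and only if $\alpha\le1+1/q$. This is the exact limit of any argument based on $v_n\to0$ for these coefficients. We do not claim that it is necessary for weak convergence.

The upper exponent $3/2$ in Hilbert spaces is the discrete counterpart of the weighted $L^2$ estimates for $u''$ in [1,4], and we do not regard it as new. Our upper estimates use doubling of the index, in the tradition of Crandall and Liggett [6], and a convexity argument related to that of Bruck and Reich [5] for resolvents. For the lower estimates we prescribe a trajectory and then fit an operator to it, as was done for other iterations in [3,21]. The extension theorems available in Hilbert spaces and in $\ell^\infty$ fail in general spaces, so we arrange that the nonlinear part of the operator factors through the real line.

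Section 3 gives the best constants over all Banach spaces for unit coefficients, and shows that forcing terms remove the influence of the geometry. Section 4 contains the main theorem. Section 5 sharpens the optimization rates of [7] and supplies matching examples.

## 2. Preliminaries

Throughout, $X\ne\{0\}$. A functional $\phi\in X^*$ *norms* $x$ if $\|\phi\|=1$ and $\phi(x)=\|x\|$. An operator $A\subseteq X\times X$ is *accretive* if, whenever $y_1\in Ax_1$ and $y_2\in Ax_2$, some $\phi$ norming $x_1-x_2$ satisfies $\phi(y_1-y_2)\ge0$. This is automatic when $x_1=x_2$. Equivalently, all the resolvents $(I+\lambda A)^{-1}$, $\lambda>0$, are nonexpansive. If they are also defined on all of $X$, then $A$ is *m-accretive*. In particular, $K(I-T)$ is m-accretive if $K>0$ and $T:X\to X$ is nonexpansive.

We always assume that $A$ is accretive and has a zero, and we write $d=\operatorname{dist}(u_0,A^{-1}0)$. Put $a_0=1$, $s_0=0$ and

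$$
a_n=\frac1{\theta_1\cdots\theta_n},\quad s_n=\sum_{i=0}^{n-1}\frac1{a_i},\quad m_n=a_nc_n,\quad h_n=a_ns_n,\quad \Lambda_n=\sum_{i=1}^nh_ic_i .
$$

The numbers $a_n$ and $h_n$ are those of [7], and $h_nc_n=s_nm_n$. Our standing assumption on the coefficients is condition (3.4) of [7], namely

$$
s_n\to\infty. \tag{2.1}
$$

For a scalar or vector sequence $y$, let $\nabla y_i=y_i-y_{i+1}$ and

$$
\mathcal Dy_i=\frac{y_{i+1}-(1+\theta_i)y_i+\theta_iy_{i-1}}{c_i}=\frac{a_{i-1}\nabla y_{i-1}-a_i\nabla y_i}{m_i}.
$$

Thus $\mathcal Dy\le0$ if $y_i$ is a concave function of $s_i$. Also,

$$
\mathcal D(\|y\|)_i\ge\phi(\mathcal Dy_i)\quad\text{whenever $\phi$ norms $y_i$}. \tag{2.2}
$$

For a finitely supported sequence $g$,

$$
y_i=\sum_{j>i}(s_j-s_i)m_jg_j\quad\Longrightarrow\quad a_i\nabla y_i=\sum_{j>i}m_jg_j,\qquad \mathcal Dy=g. \tag{2.3}
$$

The modulus of convexity and its inverse are

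$$
\delta(\varepsilon)=\inf\Big\{1-\tfrac12\|x+y\|:\ \|x\|,\|y\|\le1,\ \|x-y\|\ge\varepsilon\Big\},\qquad \delta^{-1}(t)=\sup\{\varepsilon\in[0,2]:\delta(\varepsilon)<t\}.
$$

It is convenient to work with

$$
\omega(t)=\sup\{\|z\|:\ \|e+z\|,\|e-z\|\le1+t\ \text{ for some unit vector } e\},\qquad t\ge0 .
$$

**Lemma 2.1.** *The following statements hold.*

1. *$\omega$ is nondecreasing, $\omega(t)/t$ is nonincreasing, and $t\le\omega(t)\le1+t$.*
2. *If $x,y$ are unit vectors, $0\le t\le1$ and $\|x+y\|\ge2-t$, then $\|x-y\|\le2\omega(t)$.*
3. *$\omega(t)\le\delta^{-1}(t)\le4\omega(t)$ for $0<t\le1$.*

**Proof.** If $\|e\pm z\|\le1+t$, then $\|z\|\le1+t$, and $\|e\pm\lambda z\|\le1+\lambda t$ for $0\le\lambda\le1$. Together with the choice $z=te$, this gives (1).

For (2), take $e=(x+y)/\|x+y\|$ and $z=(x-y)/\|x+y\|$, and use $2/(2-t)\le1+t$.

If $\delta(\varepsilon)<t\le1/2$, the same substitution gives $\varepsilon\le2\omega(2t)\le4\omega(t)$. For $t>1/2$ we have $4\omega(t)>2$. Finally, if $\|e\pm z\|\le 1+t$ with $0<t\le1$, the vectors $(e\pm z)/(1+t)$ show that $\delta(\|z\|)\le t/(1+t)<t$. This proves (3). □

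By Nordlander's theorem [15], $\delta(\varepsilon)\le1-\sqrt{1-\varepsilon^2/4}\le\varepsilon^2/4$ if $\dim X\ge2$. In that case

$$
\omega(t)\ge\tfrac12\sqrt t,\qquad 0<t\le1. \tag{2.4}
$$

In $\ell^p$ and $L^p(0,1)$, $1<p<\infty$, one has $\delta(\varepsilon)\asymp\varepsilon^q$ with $q=\max\{2,p\}$ [10]. Hence $\omega(t)\asymp t^{1/q}$ for $0<t\le1$.

**Lemma 2.2.** *A bounded real sequence $r$ with $\mathcal Dr\ge0$ is nonincreasing, and $\sum_{i\ge1}h_ic_i\,\mathcal Dr_i=r_0-\lim r_i$.*

**Proof.** The sequence $a_i\nabla r_i$ is nonincreasing. By (2.1) and the boundedness of $r$, its limit is zero. Hence $a_i\nabla r_i=\sum_{j>i}m_j\mathcal Dr_j\ge0$. Divide by $a_i$ and sum over $i\ge0$. □

**Lemma 2.3.** *Let $\|\phi\|=1$, and let $u_i,\hat u_i\in X$, $i\ge1$. Suppose that $\|\nabla\hat u_i\|\le\phi(\nabla u_i)$ for all $i$, and $\|\hat u_i\|\le\phi(u_i)$ for all large $i$. Then there is a nonexpansive $T:X\to X$ with $T0=0$ and $Tu_i=\hat u_i$ for all $i\ge1$.*

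**Proof.** Put $\tau_i=\phi(u_i)$. By telescoping, $\|\hat u_i-\hat u_j\|\le|\tau_i-\tau_j|$ and $\|\hat u_i\|\le\tau_i$ for all $i,j$. Hence $\gamma(0)=0$, $\gamma(\tau_i)=\hat u_i$ defines a 1-Lipschitz map on a subset of $\mathbb R$. Extend it to the closure by continuity, affinely to the bounded complementary intervals, and by constants to the unbounded ones. Take $T=\gamma\circ\phi$. □

## 3. The nonhomogeneous case

In this section $\theta_i=c_i=1$, so $\mathcal D$ is the ordinary second difference. The summability condition imposed on $f$ in [7] becomes $F:=\sum_i i\|f_i\|<\infty$.

**Theorem 3.1.** *In every Banach space, a solution of (1.1) with $\theta_i=c_i=1$ and $F<\infty$ satisfies*

$$
\|u_{n+1}-u_n\|\le\frac{2(d+F)}{2n+1}\quad(n\ge0),\qquad \|v_n+f_n\|\le\frac{8n(d+F)}{4n^2-1}\quad(n\ge1). \tag{3.1}
$$

*There are an m-accretive operator in $\ell^\infty$ and a solution with $f=0$ and $d=1$ for which all these inequalities are equalities.*

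**Proof.** Let $\bar u\in A^{-1}0$ and $r_i=\|u_i-\bar u\|$. By (2.2), $\mathcal Dr_i\ge-\|f_i\|$. Applying Lemma 2.2 to $r_i-\sum_k\min\{i,k\}\|f_k\|$ gives $r_i\le r_0+F$.

Fix $n$. Put $\rho_k=\|u_k-u_{2n+1-k}\|$ for $0\le k\le n$, and $\rho_{n+1}=-\rho_n$. Accretivity at the points $u_k$ and $u_{2n+1-k}$ gives

$$
\mathcal D\rho_k\ge-\|f_k\|-\|f_{2n+1-k}\|,\qquad 1\le k\le n.
$$

For $k=n$, this uses the fact that a functional norming $u_n-u_{n+1}$ takes the value $-\rho_n$ at $u_{n+1}-u_n$. Multiplying by $k$ and summing, we obtain $\rho_0-(2n+1)\rho_n\ge-F$. Since $\rho_0\le2r_0+F$, the first estimate follows by taking the infimum over $\bar u$. The second follows from the triangle inequality.

For the example, let $H$ be the Heaviside graph, with $H(0)=[0,1]$. For $y=(y(k))_{k\ge0}\in\ell^\infty$ put

$$
By=\{0\}\times\prod_{k\ge1}4k^{-2}H\big(y(k)+y(0)\big).
$$

The resolvent $J_\lambda$ of $B$ fixes $y(0)$ and replaces $y(k)$ by the median of $y(k)-4\lambda k^{-2}$, $-y(0)$ and $y(k)$. It is nonexpansive, so $B$ is m-accretive, and $0\in B0$. Define

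$$
U_i(0)=1,\qquad U_i(k)=2(1-i/k)_+^2-1\quad(k\ge1).
$$

For $k\ge1$, $\mathcal DU_i(k)$ equals $4k^{-2}$, $2k^{-2}$ or $0$ according as $i<k$, $i=k$ or $i>k$. Hence $\mathcal DU_i\in BU_i$. Moreover $\|U_i\|=1$, and the coordinate $k=2n+1$ shows that $\|U_{n+1}-U_n\|\ge2/(2n+1)$.

The map $\varphi(y)=(\|y-U_k\|-1)_{k\ge0}$ is nonexpansive on $\ell^\infty$ and vanishes at $0$. In $\ell^\infty\oplus_\infty\ell^\infty\cong\ell^\infty$, define $A$ on the graph of $\varphi$ by $A(y,\varphi(y))=By\times\ell^\infty$. Its resolvent is $(y,y')\mapsto(J_\lambda y,\varphi(J_\lambda y))$, so $A$ is m-accretive, and $0\in A0$.

The sequence $u_i=(U_i,\varphi(U_i))$ is a solution with $d\le\|u_0\|=1$. The $n$-th coordinate of the second component of $v_n$ equals $\|U_{n+1}-U_n\|+\|U_{n-1}-U_n\|$. Comparison with (3.1) gives $d=1$ and all the asserted equalities. □

**Remark 3.2.** With forcing, the order $1/n$ for the residual is optimal in every space. Indeed, for $A=\{0\}\times X$, $u\equiv0$ and $f$ supported at $n$, we have $\|v_n\|=F/n$.

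If instead $f=0$ and $A$ is linear, then $(\nabla u_i)_{i\ge\lfloor n/2\rfloor}$ is again a solution. Two applications of (3.1) give $\|v_n\|=O(d/n^2)$ in every space. The dependence on the geometry in (1.2) is therefore a feature of the homogeneous nonlinear problem.

## 4. The homogeneous case

From now on $f=0$, so that $v=\mathcal Du$. Put

$$
w_i=a_i\nabla u_i,\qquad b_i=\|w_i\|,\qquad \beta_i=\frac{b_{i-1}-b_i}{m_i}.
$$

Then $m_iv_i=w_{i-1}-w_i$.

### 4.1. Upper estimates

In this subsection the space is arbitrary, and the coefficients are subject only to (2.1).

**Lemma 4.1.** *Let $k\ge0$ and $P,Q\ge0$. If $\|u_j-u_k\|\le P+Q(s_j-s_k)$ for all $j>k$, then*

$$
\|u_j-u_i\|\le(s_j-s_i)\Big(\frac P{s_j-s_k}+Q\Big),\qquad k\le i<j.
$$

*In particular,*

$$
s_nb_{n-1}\le2d,\qquad n\ge1. \tag{4.1}
$$

**Proof.** Let $\rho(i,j)=\|u_j-u_i\|$, and let $\mathcal D_1,\mathcal D_2$ denote $\mathcal D$ acting on the first and the second variable. For $k<i<j$, accretivity and (2.2) give a functional $\phi$ with

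$$
(\mathcal D_1+\mathcal D_2)\rho(i,j)\ge\phi(v_j-v_i)\ge0 .
$$

Put $\sigma_i=s_i-s_k$, fix $\varepsilon>0$, and define

$$
\Phi(i,j)=P\Big(1-\frac{\sigma_i}{\sigma_j}\Big)+Q(\sigma_j-\sigma_i)+\varepsilon\sigma_j,\qquad k\le i\le j,\ j>k .
$$

This function is affine in $\sigma_i$ and concave in $\sigma_j$. Hence $(\mathcal D_1+\mathcal D_2)(\rho-\Phi)\ge0$ for $k<i<j$.

We have $\rho\le\Phi$ if $i=k$ or $i=j$. By (2.1), the same holds for all $i$ when $j$ is large. If $\rho-\Phi$ were positive somewhere, it would therefore attain its maximum, and only at points with $k<i<j$. At a maximum point with the least $i$ we would have $(\mathcal D_1+\mathcal D_2)(\rho-\Phi)<0$, a contradiction. Letting $\varepsilon\to0$ proves the first assertion.

For $\bar u\in A^{-1}0$, the sequence $\|u_i-\bar u\|$ is nonincreasing by (2.2) and Lemma 2.2 (cf. [7, Lemma 4.3]). We may thus take $k=0$, $P=2d$ and $Q=0$, which gives (4.1). □

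**Lemma 4.2.** *For each $i\ge1$ there is a functional $\phi_i$ norming $w_i$ such that*

$$
\beta_i\ge\phi_i(v_i)\ge\phi_i(v_{i+1})\ge\beta_{i+1}\ge0. \tag{4.2}
$$

*Moreover, for every positive $b\ge b_{i-1}$,*

$$
\|v_i\|\le\beta_i+\frac{2b}{m_i}\,\omega\Big(\frac{m_i(\beta_i-\beta_{i+1})}b\Big). \tag{4.3}
$$

**Proof.** Accretivity at $u_i,u_{i+1}$ provides $\phi_i$ and the second inequality of (4.2). The first and third follow from

$$
m_i\phi_i(v_i)=\phi_i(w_{i-1})-b_i,\qquad m_{i+1}\phi_i(v_{i+1})=b_i-\phi_i(w_{i+1}).
$$

Thus $(\beta_i)$ is nonincreasing. If one of its terms were negative, $(b_i)$ would be eventually strictly increasing, contrary to (4.1).

If $w_i=0$, then $\|v_i\|=\beta_i$ and (4.3) is clear. Otherwise put

$$
x=\frac{w_{i-1}}{b_{i-1}},\qquad y=\frac{w_i}{b_i},\qquad t=\frac{m_i(\beta_i-\beta_{i+1})}{b_{i-1}}\in[0,1].
$$

By (4.2), $\phi_i(w_{i-1})\ge b_i+m_i\beta_{i+1}=(1-t)b_{i-1}$, so $\|x+y\|\ge2-t$. Lemma 2.1(2) gives

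$$
m_i\|v_i\|=\|b_{i-1}x-b_iy\|\le b_{i-1}-b_i+2b_{i-1}\omega(t).
$$

This is (4.3) for $b=b_{i-1}$. The right side of (4.3) is nondecreasing in $b$ by Lemma 2.1(1). □

Put $B_n=\max_{1\le k\le n}s_k\sum_{i=k}^nm_i$, so that $h_nc_n\le B_n\le\Lambda_n$.

**Theorem 4.3.** *For every $n\ge1$,*

$$
\|u_{n+1}-u_n\|\le\frac{2d}{1+h_n},\qquad \|v_n\|\le\frac{6d}{h_nc_n}\,\omega\Big(\frac{h_nc_n}{B_n}\Big). \tag{4.4}
$$

*For every $l\ge1$ there is an $i$ with $n\le i<n+l$ and*

$$
\|v_i\|\le\frac{2d}{B_n}+\frac{4d}{h_ic_i}\,\omega\Big(\frac{h_ic_i}{lB_n}\Big). \tag{4.5}
$$

**Proof.** The first estimate restates (4.1), and we may assume $d>0$. For $1\le k\le n$,

$$
\beta_n\sum_{i=k}^nm_i\le\sum_{i=k}^nm_i\beta_i\le b_{k-1}. \tag{4.6}
$$

Hence $\beta_n\le2d/B_n$. By (4.2), some $i\in[n,n+l)$ satisfies $\beta_i-\beta_{i+1}\le\beta_n/l$. Now (4.3) with $b=2d/s_i$ gives (4.5). Taking $l=1$ and using $\omega(t)\ge t$ gives the remaining estimate. □

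Under the coefficient hypotheses of [7, Theorems 3.4 and 3.10], $\liminf h_nc_n/n>0$. So for $f=0$ the residuals in those theorems are $O(1/n)$ even without uniform convexity.

### 4.2. Lower estimates

Let $L\ge1$, and let $1\le\nu\le n$ be integers. We call the coefficients *$(L,\nu)$-regular at $n$* if $\Lambda_n\le L\nu h_nc_n$ and

$$
L^{-1}\le\frac{a_i}{a_n}\le L,\qquad L^{-1}\le\frac{c_i}{c_n}\le L\qquad\text{for } n-\frac\nu2-2\le i\le n+2\nu,
$$

whenever the terms are defined.

Unit coefficients are $(1,n)$-regular at every $n$. More generally, if $\theta_i=(1+1/i)^\kappa$ with $\kappa>-1$ and $c_i\asymp i^{-\alpha}$ with $\alpha<2$, then $h_n\asymp n$, and we can take $\nu=n$ with $L$ independent of $n$. This includes examples from both cases $\theta_i<1$ and $\theta_i\ge1$ of [7]. For $c_i=1/a_i=e^{\sqrt i}$ we can take $\nu=\lceil\sqrt n\,\rceil$.

To treat a single residual and the best of several residuals together, define

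$$
R_{n,l}(X)=\sup\ \frac1d\min_{n\le i<n+l}\|v_i\| ,
$$

where the supremum is over all m-accretive operators in $X$ with a zero and all solutions with $d>0$. We write $R_n=R_{n,1}$.

**Theorem 4.4.** *Let $X$ be a real Banach space with $\dim X\ge2$, and let the coefficients be $(L,\nu)$-regular at $n$. Then, for $1\le l\le\nu$,*

$$
\frac{C^{-1}}{h_nc_n}\,\delta^{-1}\Big(\frac1{\nu l}\Big)\le R_{n,l}(X)\le\frac{C}{h_nc_n}\,\delta^{-1}\Big(\frac1{\nu l}\Big),
$$

*where $C$ depends only on $L$. The lower bound is realized by an operator $A=K(I-T)$, depending on $n$ and $l$, with $T:X\to X$ nonexpansive, $T0=0$ and $0<K\le C/c_n$.*

**Proof.** All implied constants depend only on $L$. By Lemma 2.1(3), we may replace $\delta^{-1}$ by $\omega$. Put

$$
t=\frac1{\nu l},\qquad k=n-\lfloor\nu/4\rfloor,\qquad N=n+2\nu .
$$

The last $\lceil\nu/4\rceil$ terms of the sum defining $s_k$ have indices in the range of regularity. Hence $s_k\gtrsim\nu/a_n\gtrsim s_N-s_k$. It follows that

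$$
h_n\gtrsim\nu,\qquad s_k\asymp s_N,\qquad s_k\sum_{i=k}^nm_i\asymp B_n\asymp\Lambda_N\asymp\nu h_nc_n, \tag{4.7}
$$

and that $h_ic_i\asymp h_nc_n$ for $n\le i\le N$. The upper bound now follows from (4.5) and Lemma 2.1(1), since $1/\nu\le\sqrt t\le2\omega(t)$ by (2.4).

For the lower bound, we let the solution move along a line and add a small oscillation in a direction in which the unit sphere is nearly flat. Put

$$
\mu=\frac1{4\Lambda_N}\asymp\frac1{\nu h_nc_n},\qquad E=\{i\ge1:\ n-2\le i\le n+l\}.
$$

*Step 1: a scalar solution.* There is a nonincreasing sequence $\xi\ge0$ with $\xi_0=1$ and $\mathcal D\xi=\mu\xi$. To obtain it, solve the recursion backwards from $\xi_{j+1}=0$, $\xi_j=1$. The resulting finite sequence is decreasing. Normalize it at $0$, and pass to a pointwise convergent subsequence as $j\to\infty$.

The numbers $\sigma_i=a_i\nabla\xi_i$ are nonnegative and nonincreasing. If $\xi_N\ge1/2$, then

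$$
\sigma_{n+\nu}\ge\frac\mu2\sum_{n+\nu<i\le N}m_i\gtrsim\frac1{s_n}.
$$

If $\xi_N<1/2$, then

$$
\frac12<\xi_0-\xi_N=s_N\sigma_N+\mu\sum_{i=1}^Ns_im_i\xi_i\le s_N\sigma_N+\frac14,
$$

and again $\sigma_{n+\nu}\ge\sigma_N\gtrsim1/s_n$. In both cases

$$
\nabla\xi_i\gtrsim1/h_n,\qquad i\in E. \tag{4.8}
$$

*Step 2: the motion along the line.* Define

$$
g_i=\frac\mu l\,\#\{j\in E:j\ge i\},\qquad x_i=\xi_i+\sum_{j>i}(s_j-s_i)m_jg_j .
$$

Then $0\le g_i\le4\mu$, and $g_i=0$ for $i>n+l$. By (2.3),

$$
x_0\le2,\qquad \nabla x_i\ge\nabla\xi_i,\qquad \mathcal Dx_i=\mu\xi_i+g_i,\qquad \nabla\mathcal Dx_i=\mu\nabla\xi_i+\frac\mu l\mathbf 1_E(i).
$$

By (4.7), (4.8) and regularity, we can choose $K\asymp1/c_n$ so large that

$$
K\ge2\mu,\qquad \frac\mu{lK}\le\frac{\nabla\xi_i}4\quad(i\in E),\qquad K\ge\frac{2(1+\theta_i)}{c_i}\quad(\max\{1,n-1\}\le i\le n+l).
$$

The sequence $\hat x=x-\mathcal Dx/K$ then satisfies

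$$
\frac{\nabla\xi_i}4\le\nabla\hat x_i\le\nabla x_i-\frac\mu{lK}\mathbf 1_E(i),\qquad i\ge1. \tag{4.9}
$$

*Step 3: the oscillation.* Since $\mu/(lK)\asymp t/h_n$, we can choose $\eta\asymp1/h_n$ so small that

$$
16\eta\le\nabla\xi_i\quad(i\in E),\qquad 6\eta t\le\frac\mu{lK}. \tag{4.10}
$$

Let $y_i=(-1)^i\eta$ for $n\le i<n+l$, and $y_i=0$ otherwise. Put $\hat y=y-\mathcal Dy/K$. The choice of $K$ gives $|\mathcal Dy_i|\le K\eta$. Therefore

$$
|\nabla y_i|\le2\eta\mathbf 1_E(i),\qquad |\nabla\hat y_i|\le4\eta\mathbf 1_E(i)\le\nabla\hat x_i,\qquad i\ge1. \tag{4.11}
$$

Choose $e,z\in X$ with $\|e\|=1$, $\|e\pm z\|\le1+t$ and $\|z\|\ge\omega(t)/2$. Let $\phi$ norm $e$. Then $|\phi(z)|\le t$. Writing $\lambda e+\lambda'z=(\lambda-|\lambda'|)e+|\lambda'|(e\pm z)$, we also see that

$$
\|\lambda e+\lambda'z\|\le\lambda+t|\lambda'|\qquad\text{if }|\lambda'|\le\lambda. \tag{4.12}
$$

Set

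$$
u_i=x_ie+y_iz,\qquad v_i=\mathcal Du_i,\qquad \hat u_i=u_i-v_i/K=\hat x_ie+\hat y_iz .
$$

*Step 4: the operator.* By (4.9)–(4.12), for every $i\ge1$,

$$
\|\nabla\hat u_i\|\le\nabla x_i-\Big(\frac\mu{lK}-4\eta t\Big)\mathbf 1_E(i)\le\nabla x_i-2\eta t\,\mathbf 1_E(i)\le\phi(\nabla u_i).
$$

For $i>n+l$ we have $\|\hat u_i\|=(1-\mu/K)\xi_i\le\phi(u_i)$. Lemma 2.3 provides a nonexpansive $T:X\to X$ with $T0=0$ and $Tu_i=\hat u_i$. The operator $A=K(I-T)$ is m-accretive, $A0=0$, and $Au_i=v_i$ for $i\ge1$. Thus $u$ solves (1.1), with $d\le\|u_0\|=x_0\le2$.

*Step 5: the residuals.* Let $n\le i<n+l$. Each neighbour of $y_i$ is zero or has the opposite sign, so $|\mathcal Dy_i|\ge\eta/c_i$. Moreover $\mathcal Dx_i\ge\mu/l\ge6K\eta t$, whence

$$
\|v_i\|\ge\phi(v_i)\ge\mathcal Dx_i-K\eta t\ge\tfrac12\mathcal Dx_i .
$$

Consequently

$$
3\|v_i\|\ge\|v_i\|+\mathcal Dx_i\ge|\mathcal Dy_i|\,\|z\|\gtrsim\frac{\omega(t)}{h_nc_n}.
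$$

In particular $d>0$ by (4.4), and the lower bound follows. □

The operator just constructed is single-valued. The lower bound therefore holds for $\operatorname{dist}(0,Au_i)$, and does not come from a poor choice of an element of $Au_i$.

**Corollary 4.5.** *Let $\theta_i=c_i=1$ and $\dim X\ge2$. With absolute constants,*

$$
R_n(X)\asymp\frac{\delta^{-1}(1/n)}n,\qquad R_{n,n}(X)\asymp\frac{\delta^{-1}(1/n^2)}n .
$$

*In particular:*

1. *$X$ is uniformly convex if and only if $R_n(X)=o(1/n)$.*
2. *For $q\ge2$, one has $\delta(\varepsilon)\ge c\,\varepsilon^q$ for some $c>0$ and all $\varepsilon\in[0,2]$ if and only if $R_n(X)=O(n^{-1-1/q})$.*
3. *$R_n(X)\gtrsim n^{-3/2}$ in every such space.*

**Proof.** Take $L=1$ and $\nu=n$ in Theorem 4.4, and use Lemma 2.1 and (2.4). □

By [17], the geometric condition in (2) with $q=2$ is equivalent to strong monotonicity of the duality mapping.

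### 4.3. Individual solutions in Lebesgue spaces

The extremal operator in Theorem 4.4 depends on $n$. In Lebesgue spaces we can also describe exactly which rates hold for each fixed solution.

**Theorem 4.6.** *Let $X=\ell^p$ or $L^p(0,1)$, where $1<p<\infty$, and put $q=\max\{2,p\}$. Suppose that, for a fixed $L$, the coefficients are $(L,\nu_n)$-regular at every $n$. For a positive sequence $(\lambda_n)$, the following are equivalent.*

1. *$\lambda_n\|v_n\|\to0$ for every m-accretive operator with a zero and every solution of (1.1) with $f=0$.*
2. *$\lambda_n=O(\nu_n^{1/q}h_nc_n)$.*

*In particular, the residuals always tend to zero if and only if $\liminf\nu_n^{1/q}h_nc_n>0$.*

**Proof.** Suppose that (2) fails. Choose $n_1<n_2<\cdots$ such that $\lambda_n\ge4^j\nu_n^{1/q}h_nc_n$ for $n=n_j$. Take the example of Theorem 4.4 with $n=n_j$ and $l=1$, and replace $A$ and $u$ by $A_j=2^{-j}A(2^j\,\cdot)$ and $u^j=2^{-j}u$. Then

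$$
A_j0=0,\qquad \|u_i^j\|\le\|u_0^j\|\le2^{1-j},\qquad \lambda_{n_j}\|v^j_{n_j}\|\gtrsim2^j .
$$

The space $X$ is isometric to the $\ell^p$-sum of countably many copies of itself. The direct sum of the $A_j$ is m-accretive there, since their resolvents are nonexpansive and fix $0$. The sequence $u_i=(u_i^j)_j$ is a bounded solution with $\lambda_{n_j}\|v_{n_j}\|\to\infty$. Hence (1) fails.

For the converse we may assume $0\in A0$. We first show that

$$
s_nb_{n-1}\to0. \tag{4.13}
$$

Let $Gx=|x|^{p/2}\operatorname{sgn}x$. There is $\kappa_p>0$ such that, for real $x,y$,

$$
|y|^p-|x|^p-p|x|^{p-1}(\operatorname{sgn}x)(y-x)\ge\kappa_p(Gy-Gx)^2 .
$$

Indeed, the case $x=0$ is clear, and homogeneity reduces the rest to $x=1$. The quotient of the left side by $(Gy-1)^2$ is then positive and continuous for $y\ne1$, with positive limits at $1$ and at $\pm\infty$.

Integrating this inequality and using accretivity, we get

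$$
m_i\mathcal D(\|u\|^p)_i\ge\kappa_pa_{i-1}\|Gu_i-Gu_{i-1}\|_2^2 .
$$

By Lemma 2.2, the tails $\tau_k=\sum_{i>k}s_ia_{i-1}\|Gu_i-Gu_{i-1}\|_2^2$ tend to zero. The Cauchy–Schwarz inequality gives

$$
\|Gu_j-Gu_k\|_2^2\le\tau_k\sum_{i=k+1}^j\frac{s_i-s_{i-1}}{s_i}\le\tau_k\Big(1+\log\frac{s_j}{s_{k+1}}\Big),\qquad j>k.
$$

Fix $\varepsilon>0$, and let $k$ be the largest index with $s_k\le s_n/2$. Then $k\to\infty$ with $n$, and $s_{k+1}>s_n/2$. The inverse Mazur map $G^{-1}:L^2\to L^p$ is uniformly continuous on bounded sets [2, Section 9.1]. Hence, for large $n$,

$$
\|u_j-u_k\|\le\varepsilon\qquad\text{if } j>k \text{ and } s_j\le(1+2\|u_0\|/\varepsilon)s_n .
$$

For the remaining $j>k$ we have $\|u_j-u_k\|\le2\|u_0\|\le\varepsilon(s_j-s_k)/s_n$. Lemma 4.1 with $P=\varepsilon$ and $Q=\varepsilon/s_n$ gives $s_nb_{n-1}\le3\varepsilon$. This proves (4.13).

Now fix $\varepsilon>0$ again, and take $k=n-\lfloor\nu_n/4\rfloor\ge3n/4$. For large $n$, (4.13), (4.6) and (4.7) give $b_{n-1}\le\varepsilon/s_n$ and $\beta_n\lesssim\varepsilon/(\nu_nh_nc_n)$. By (4.3) with $b=\varepsilon/s_n$,

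$$
\|v_n\|\lesssim\frac{\varepsilon\,\omega(1/\nu_n)}{h_nc_n}\lesssim\frac{\varepsilon}{\nu_n^{1/q}h_nc_n},
$$

with constants depending only on $L$ and $p$. Thus (2) implies (1). □

For $\theta_n=1$ and $c_n=n^{-\alpha}$ with $\alpha<2$, we have $\nu_n=h_n=n$. This gives the threshold $\alpha\le1+1/q$ stated in the introduction.

**Open question.** What is the order of $R_n(X)$ for all coefficients satisfying (2.1)? Theorem 4.3 still applies, but our lower estimate requires regularity.

## 5. Applications to optimization

For minimization problems, regularity of the coefficients can be dispensed with. In this section we assume only (2.1) and

$$
\Lambda_n\to\infty. \tag{5.1}
$$

Let $X$ be smooth, with normalized duality mapping $J$. Let $\psi$ be a proper, convex and lower semicontinuous function that attains its minimum. As in [7,20], we take $A=S_\psi$, where

$$
S_\psi(x)=\{z\in X:\ \psi(x)-\psi(y)\le(z,J(x-y))\ \text{ for all } y\in X\},\qquad x\in D(\psi).
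$$

This operator is accretive, its zeros are the minimizers of $\psi$, and it equals $\partial\psi$ in a Hilbert space. For a solution of (1.1) with $f=0$, write $\psi_i=\psi(u_i)-\min\psi$, $i\ge1$.

**Lemma 5.1.** *For every $k\ge1$, we have $2\Lambda_k\psi_k\le d^2$ and $\beta_k\Lambda_k\le5d$.*

**Proof.** The definition of $S_\psi$ and (4.2) give

$$
\beta_{i+1}b_i/a_i\le\psi_i-\psi_{i+1}\le\beta_ib_i/a_i. \tag{5.2}
$$

If $\bar u$ is a minimizer, then $\mathcal D(\|u-\bar u\|^2)_i\ge2(v_i,J(u_i-\bar u))\ge2\psi_i$, as in the proof of [7, Theorem 5.2]. By Lemma 2.2,

$$
2\sum_{i\ge1}s_im_i\psi_i\le d^2. \tag{5.3}
$$

Since $(\psi_i)$ is nonincreasing, the first assertion follows.

For $j<k$ we have $\beta_{j+1}\ge\beta_k$ and $b_j\ge\beta_k(m_{j+1}+\dots+m_k)$. Summing the left inequality in (5.2), we obtain $\psi_i\ge\beta_k^2\sum_{j=i}^k(s_j-s_i)m_j$ for $1\le i\le k$. Also $\beta_ks_i\sum_{j=i}^km_j\le2d$, by (4.6) and (4.1). Hence

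$$
\beta_k^2\sum_{j=i}^ks_jm_j\le\psi_i+2d\beta_k .
$$

Multiply by $2s_im_i$, sum over $i\le k$, and use (5.3). This gives $(\beta_k\Lambda_k)^2\le d^2+4d\beta_k\Lambda_k$, so $\beta_k\Lambda_k\le5d$. □

For real $r\ge1$ put

$$
\chi_i(r)=\min\{1,(r-i+1)_+\},\qquad \Lambda(r)=\sum_{i\ge1}s_im_i\chi_i(r),\qquad M_n(r)=\sum_{i>n}m_i\chi_i(r).
$$

Thus $\Lambda(r)$ interpolates the sequence $(\Lambda_n)$ linearly.

**Theorem 5.2.** *Assume (2.1) and (5.1), and let*

$$
\Theta_n=\sup_{k\ge n}\frac{1-s_n/s_{k+1}}{\Lambda_k}.
$$

*In every smooth Banach space, $\psi_n\le37\,\Theta_nd^2$. Already for $X=\mathbb R$ and $\psi(x)=x_+$, the supremum of $\psi_n/d^2$ over all solutions with $d>0$ is at least $\Theta_n/4$.*

**Proof.** Let $k\ge n$ be the first index with $s_{k+1}\ge2s_n$. By Lemma 5.1, $\psi_k\le\Theta_nd^2$. Suppose that $k>n$. For $n\le j<k$,

$$
\sum_{i=n}^j\frac1{a_i}=s_{j+1}-s_n\le2s_n\Theta_n\Lambda_j .
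$$

Since $(\beta_i)$ is nonnegative and nonincreasing, summation by parts gives

$$
\sum_{i=n}^{k-1}\frac{\beta_i}{a_i}\le2s_n\Theta_n\Big(\beta_n\Lambda_n+\sum_{n<i<k}s_im_i\beta_i\Big)\le2s_n\Theta_n(5d+2s_nb_n).
$$

Now (5.2), $b_i\le b_n$ and $s_nb_n\le2d$ yield $\psi_n-\psi_k\le36\,\Theta_nd^2$. This proves the upper bound.

For the lower bound, fix any $k\ge n$ and choose $r$ with $\Lambda(r)=2\Lambda_k$. Put $u_i=\sum_{j>i}(s_j-s_i)m_j\chi_j(r)$. Then $\mathcal Du_i=\chi_i(r)\in[0,1]$, and $\chi_i(r)=1$ whenever $u_i>0$. So $u$ is a solution for $\psi(x)=x_+$. It has $d=u_0=2\Lambda_k$ and $\psi_n=u_n\ge(1-s_n/s_{k+1})\Lambda_k$. □

**Remark 5.3.** The rates in [7, Theorems 5.2 and 5.3] are $o(1/\sum_{i\le n}ic_i)$ when all $\theta_i<1$, and $o(1/\sum_{i\le n}ia_ic_i)$ when all $\theta_i\ge1$. In each case the sum is at most $\Lambda_n$, while $\Theta_n\le1/\Lambda_n$. The gain can be unbounded. For $\theta_i=1$ and $c_i=2^i$, the rate of [7] is $o(n^{-1}2^{-n})$, whereas $\Theta_n\asymp n^{-2}2^{-n}$.

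**Theorem 5.4.** *Assume (2.1) and (5.1). Let $X$ be a Hilbert space with $\dim X\ge2$, let $A=\partial\psi$, and put*

$$
\Gamma_n=\sup_{r\ge n}\frac{\sqrt{1+M_n(r)/m_n}}{\Lambda(r)} .
$$

*Then $\|v_n\|\le20\,\Gamma_nd$. The supremum of $\|v_n\|/d$ over all $\psi$ and all solutions with $d>0$ is at least $\Gamma_n/3$. This remains true if $\psi$ is required to be a maximum of four affine functions and to be differentiable at $u_n$.*

**Proof.** By (4.2), $\langle w_{n-1},w_n\rangle\ge b_n^2$. Therefore

$$
m_n^2\|v_n\|^2\le b_{n-1}^2-b_n^2=m_n\beta_n(m_n\beta_n+2b_n). \tag{5.4}
$$

We may assume $\beta_n>0$. We have $b_n=\sum_{i>n}m_i\beta_i$, and $\beta_i$ decreases to zero by Lemma 5.1. Hence $b_n=\beta_nM_n(r)$ for some $r\ge n$. By (5.4) and $14\sqrt2<20$, it suffices to prove that $\beta_n\Lambda(r)\le14d$.

Let $j=\lceil r\rceil$, and let $k$ be the largest index in $[n,j]$ with $\beta_k\ge\beta_n/2$. Lemma 5.1 gives $\beta_n\Lambda_k\le10d$, which is enough if $k=j$. If $k<j$, then $b_k\ge\beta_nM_k(r)$, and so

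$$
b_{j-1}=b_k-\sum_{k<i<j}m_i\beta_i\ge\tfrac12\beta_nM_k(r).
$$

Consequently $\beta_n(\Lambda(r)-\Lambda_k)\le\beta_ns_jM_k(r)\le2s_jb_{j-1}\le4d$. This proves the upper bound.

For the lower bound, fix $r>n$ and orthonormal vectors $e_1,e_2$. Put $M=M_n(r)$ and

$$
v_n=2e_1+\sqrt{M/m_n}\,e_2,\qquad w=Me_1+m_nv_n,\qquad e=w/\|w\| .
$$

Since $\|w\|^2=(M+2m_n)^2+Mm_n$ and $\langle v_n,w\rangle=3M+4m_n$, we have

$$
\langle e_1,e\rangle>\tfrac13,\qquad \langle v_n,e\rangle<3. \tag{5.5}
$$

Set $v_i=3e$ for $1\le i<n$ and $v_i=\chi_i(r)e_1$ for $i>n$. Let $u_i=\sum_{j>i}(s_j-s_i)m_jv_j$.

By (2.3), $\mathcal Du=v$, and $u_n=\lambda e_1$ for some $\lambda>0$. The points $u_i$ with $i<n$ lie on the open ray $u_n+(0,\infty)e$. Those with $i>n$ lie on the segment $[0,u_n)$, and they equal $0$ whenever $\chi_i(r)<1$. Define

$$
\psi(y)=\max\big\{0,\ \langle e_1,y\rangle,\ \lambda+3\langle e,y-u_n\rangle,\ \lambda+\varepsilon+\langle v_n,y-u_n\rangle\big\}.
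$$

For small $\varepsilon>0$, (5.5) and $\langle v_n,e_1\rangle=2$ show that the maximum is attained by the third function at $u_i$ for $i<n$, by the fourth alone at $u_n$, and by the second at $u_i$ for $i>n$. At $0$ it is attained by the first two. Hence $v_i\in\partial\psi(u_i)$ for all $i\ge1$, the function $\psi$ is differentiable at $u_n$, and $0$ is a minimizer.

For this solution, $\beta_i=3$ for $i<n$, $\beta_n\le\langle v_n,e\rangle<3$, and $\beta_i=\chi_i(r)$ for $i>n$. Thus

$$
d\le\|u_0\|\le\sum_{i\ge0}\frac{b_i}{a_i}=\sum_{i\ge1}s_im_i\beta_i\le3\Lambda(r).
$$

Since $\|v_n\|\ge\sqrt{1+M/m_n}$, taking the supremum over $r>n$ completes the proof. □

For unit coefficients, $\Theta_n\asymp n^{-2}$ and $\Gamma_n\asymp n^{-3/2}$. So convex functions of two variables already produce the worst order possible for maximal monotone operators, and the worst residual decays more slowly than the worst value. This differs from the proximal point algorithm, for which both have the order of the reciprocal of the sum of the step sizes (see [9] and the references there).
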